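\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}

\title{Extrapolated Sequential Constraint Method for Nonconvex Problems over the Intersection of Fixed-Point Sets:\\ Convergence and Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth nonconvex function over the common fixed points of finitely many cutters. We show that the extrapolated sequential constraint method of Prangprakhon and Nimana, designed for strongly monotone problems, finds stationary points without any constraint qualification. In finite dimensions, bounded iterates converge for almost every linear perturbation of the objective. With harmonic step sizes, they converge for all semialgebraic problems with convex functional constraints. We then determine the complexity of the problem. Under an error bound with a concave modulus $\omega$, the method reaches a stationarity residual of order $\sqrt{\omega(n^{-1/2})}$ within $n$ iterations in every Hilbert space, and no deterministic or randomized method has a better dimension-free order. In particular, the complexity is $\Theta(\varepsilon^{-4/\gamma})$ under a H\"older error bound with exponent $\gamma$.

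\medskip\noindent\textbf{Keywords} Cutter $\cdot$ Fixed point $\cdot$ Hybrid steepest descent method $\cdot$ Nonconvex optimization $\cdot$ Oracle complexity
\end{abstract}

\section{Introduction}

Our subject is the following variational inequality, in which no monotonicity is imposed.

\begin{problem}\label{P}
Let $T_1,\ldots,T_m$ be cutters on a real Hilbert space $\Hi$ such that $C:=\bigcap_{i=1}^m\fix T_i\neq\emptyset$. Let $f:\Hi\to\R$ be a possibly nonconvex function whose gradient $F:=\nabla f$ is $\kappa$-Lipschitz continuous. Find $\bar u\in C$ such that
\[\ip{F(\bar u)}{z-\bar u}\ge0\qquad\text{for all }z\in C.\]
\end{problem}

The solutions are the stationary points of $f$ on $C$. Such problems arise, for example, in power control and in bandwidth allocation with nonconcave utilities \cite{I12a,I12b}. The operators $T_i$ can be evaluated, but the metric projection $\proj_C$ cannot.

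When $F$ is strongly monotone, the standard tool is Yamada's \emph{hybrid steepest descent method} (HSDM) \cite{Y01},
\[x^{n+1}=T(x^n-\mu\beta_nF(x^n)),\]
where $T$ is nonexpansive with $\fix T=C$. Iiduka and Yamada \cite{IY09} equipped it with a conjugate gradient direction. Prangprakhon and Nimana \cite{PN} combined that direction with the extrapolated cyclic sweep of Cegielski and Censor \cite{CC12}. They proved that the resulting \emph{extrapolated sequential constraint method with conjugate gradient direction} (ESCoM-CGD) converges strongly for cutters satisfying the demi-closedness principle. For convex objectives, related methods have convergence rates under error bounds; see Nedi\'c \cite{N11}, Pang \cite{P15}, Kundu, Bach and Bhattacharyya \cite{KBB} and Barros et al.\ \cite{BGBS}.

The nonconvex case is less understood. Iiduka \cite{I12a,I12b} proved convergence of methods of this type under conditions such as
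\begin{equation}\label{apost}
\|x^n-T(x^n-\mu\beta_nF(x^n))\|=o(\beta_n).
\end{equation}
This is a hypothesis on the generated sequence, and it already expresses asymptotic stationarity. Davis and Drusvyatskiy \cite{DD19} gave unconditional rates for weakly convex objectives, but their method uses $\proj_C$. The difficulty with cutters is that the iterates are infeasible, so $f$ need not decrease, and that a cutter need not be a gradient step for any penalty function. Table \ref{tab} compares these results with ours.

\begin{table}[h]
\centering\small
\caption{Results related to Problem \ref{P}.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Reference}&\textbf{Operator $F$}&\textbf{Constraint operator}&\textbf{Result}\\
\midrule
Yamada \cite{Y01}&strongly monotone&nonexpansive&convergence\\
Prangprakhon \& Nimana \cite{PN}&strongly monotone&cutter&convergence\\
Pang \cite{P15}&convex gradient&subgradient projection&rates\\
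Iiduka \cite{I12a}&nonmonotone&firmly nonexpansive&convergence if (\ref{apost})\\
Davis \& Drusvyatskiy \cite{DD19}&nonconvex gradient&$\proj_C$&rate\\
\textbf{This work}&nonconvex gradient&cutter&convergence,\\
&&&optimal rate\\
\bottomrule
\end{tabular}
\end{table}

We prove that ESCoM-CGD, with no modification, solves Problem \ref{P} and is an optimal method for it.
\begin{itemize}
\item \emph{Convergence without a constraint qualification.} Suppose that $F$ is a compact perturbation of a strongly monotone operator, which is no restriction in finite dimensions. Under the demi-closedness principle alone, bounded iterates are relatively compact in norm and asymptotically stationary on average. In finite dimensions they converge for almost every linear perturbation of $f$ (Theorems \ref{compact} and \ref{stat}). For semialgebraic data and harmonic steps no perturbation is needed (Theorem \ref{semi}).
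\item \emph{Optimal complexity.} If the cutters satisfy an error bound with a concave modulus $\omega$, then the best stationarity residual that can be guaranteed with $n$ evaluations has order $\sqrt{\omega(n^{-1/2})}$, and ESCoM-CGD attains it (Theorem \ref{main}). The lower bound covers randomized methods with unlimited memory. Even under a linear error bound, replacing $\proj_C$ by a cutter raises the cost from $O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-4})$.
\end{itemize}

Section 2 contains the tools. Section 3 recalls the algorithm and proves its convergence. Section 4 treats functional constraints, Section 5 proves the complexity theorem, and Section 6 concludes.

\section{Preliminaries}

We write $\rightharpoonup$ for weak convergence and $N_C(z):=\{\nu:\ip{\nu}{w-z}\le0\text{ for all }w\in C\}$ for the normal cone at $z\in C$. An operator $A$ is \emph{$\eta$-strongly monotone}, where $\eta>0$, if $\ip{Ax-Ay}{x-y}\ge\eta\|x-y\|^2$ for all $x,y$. An operator is \emph{compact} if it maps bounded sets to relatively compact sets.

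An operator $U:\Hi\to\Hi$ with $\fix U\ne\emptyset$ is a \emph{cutter} if $\ip{x-Ux}{z-Ux}\le0$ for all $x\in\Hi$ and $z\in\fix U$. Equivalently,
\begin{equation}\label{cut}
\|Ux-z\|^2\le\|x-z\|^2-\|Ux-x\|^2 .
\end{equation}
The set $\fix U$ is then closed and convex \cite{C12}.

\begin{definition}
The operator $U$ satisfies the \emph{demi-closedness} (DC) \emph{principle} if $x^n\rightharpoonup x$ and $Ux^n-x^n\to0$ imply $Ux=x$.
\end{definition}

Put $S_0:=Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$. The \emph{sweep residual} is
\[r(y):=\Big(\sum_{i=1}^m\|S_iy-S_{i-1}y\|^2\Big)^{1/2}.\]
It vanishes exactly on $C$. Following \cite{CC12}, let $\sigma(y):=1$ for $y\in C$ and
\[\sigma(y):=\frac{\sum_{i=1}^m\ip{Ty-S_{i-1}y}{S_iy-S_{i-1}y}}{\|Ty-y\|^2}\qquad\text{for }y\notin C,\]
and put $T_\sigma y:=y+\sigma(y)(Ty-y)$. The next lemma is essentially from \cite{CC12}.

\begin{lemma}\label{sweep}
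\begin{itemize}
\item[(i)] For $y\in\Hi$ and $z\in C$, we have $\|T_\sigma y-y\|\ge r(y)$ and $\ip{T_\sigma y-y}{z-y}\ge\|T_\sigma y-y\|^2$.
\item[(ii)] If every $T_i$ satisfies the DC principle, $y^n\rightharpoonup y$ and $r(y^n)\to0$, then $y\in C$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Assume $y\notin C$ and put $v:=Ty-y$. Summing (\ref{cut}) along the sweep gives $2\ip{v}{z-y}\ge\|v\|^2+r(y)^2$, so $v\ne0$. Expanding the numerator of $\sigma$ gives $2\sigma(y)\|v\|^2=\|v\|^2+r(y)^2\ge2\|v\|r(y)$. Both claims follow.

(ii) For each $i$, we have $S_{i-1}y^n\rightharpoonup y$ and $(T_i-Id)S_{i-1}y^n\to0$.
\end{proof}

We measure stationarity by the natural residual
\[R(x):=\|x-\proj_C(x-\kappa^{-1}F(x))\|.\]
It dominates $\dist(x,C)$, and its zero set is the solution set $\Sigma$ of Problem \ref{P}. As in \cite{DD19}, the analysis uses the Moreau envelope
\[\Phi(x):=\min_{z\in C}\{f(z)+\kappa\|z-x\|^2\}.\]
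The function in braces is strongly convex. We denote its minimizer over $C$ by $\hat x$ and put $s(x):=\|x-\hat x\|$. The optimality condition is
\begin{equation}\label{opt}
2\kappa(x-\hat x)-F(\hat x)\in N_C(\hat x).
\end{equation}

\begin{lemma}\label{env}
The map $x\mapsto\hat x$ is Lipschitz continuous, $\nabla\Phi(x)=2\kappa(x-\hat x)$, and $R(x)\le3s(x)$. Moreover, with $D:=\dist(x,C)$,
\begin{equation}\label{angle}
\ip{F(x)}{x-\hat x}\ge\tfrac{\kappa}{2}s(x)^2-\|F(x)\|D-\tfrac{3\kappa}{2}D^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have
\[f(z)+\kappa\|z-x\|^2=\big(f(z)+\tfrac\kappa2\|z\|^2\big)+\tfrac\kappa2\|z-2x\|^2-\kappa\|x\|^2,\]
and the term in parentheses is convex. Thus the first two claims are standard properties of proximity operators \cite[Chapter 12]{BC17}. By (\ref{opt}), $\hat x=\proj_C(2x-\hat x-\kappa^{-1}F(\hat x))$. This point is within $2s(x)$ of $\proj_C(x-\kappa^{-1}F(x))$, so $R(x)\le3s(x)$. Finally, comparison of $\hat x$ with $\proj_Cx$ gives
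\[f(\hat x)+\kappa s(x)^2\le f(\proj_Cx)+\kappa D^2\le f(x)+\|F(x)\|D+\tfrac{3\kappa}2D^2 .\]
Together with $f(\hat x)\ge f(x)+\ip{F(x)}{\hat x-x}-\frac\kappa2s(x)^2$, this proves (\ref{angle}).
\end{proof}

We also use two known facts.

\begin{fact}[{cf.\ \cite[Lemma 2.5]{X02}}]\label{xu}
Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\delta_n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Then $\limsup a_n\le\max\{0,\limsup\delta_n\}$.
\end{fact}

\begin{fact}[{\cite[Section 7]{D85}}]\label{kur}
The Kuratowski measure of noncompactness of a bounded subset of $\Hi$ vanishes exactly when the set is relatively compact. It is monotone, is subadditive under sums of sets, and is unchanged by adjoining a point or taking the convex hull. A $q$-Lipschitz map multiplies it by at most $q$.
\end{fact}

\section{Algorithm and Convergence Results}

The method under study is that of \cite{PN}.

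\begin{algorithm}[ESCoM-CGD]\label{alg}\leavevmode

\noindent\textbf{Initialization}: Take $\mu>0$ and sequences $\beta_n>0$, $\varphi_n\ge0$, $\lambda_n>0$. Take $x^1\in\Hi$ and let $d^1:=-F(x^1)$.

\noindent\textbf{Iterative Steps}: For $n=1,2,\ldots$, do the following.

\noindent\textbf{Step 1}. Let $y^n:=x^n+\mu\beta_nd^n$, and obtain $Ty^n$ and $\sigma(y^n)$ by one sweep.

\noindent\textbf{Step 2}. Let
\[x^{n+1}:=T_m\big(y^n+\lambda_n\sigma(y^n)(Ty^n-y^n)\big),\qquad d^{n+1}:=-F(x^{n+1})+\varphi_{n+1}d^n.\]
\end{algorithm}

From now on we assume that, for some $\lambda\in(0,1]$ and $G>0$,
\begin{equation}\label{stand}
\lambda_n\in[\lambda,2-\lambda],\qquad\limsup_{n\to\infty}\varphi_n<1,\qquad\|F(x^n)\|\le G .
\end{equation}
Define $W_1:=1$ and $W_{n+1}:=1+\varphi_{n+1}W_n$. Then $W:=\sup_nW_n$ is finite. We use the notation
\begin{gather*}
\rho:=\frac\lambda9,\qquad\Gamma:=\frac{4W^2}{\rho},\qquad t_n:=\mu\beta_nW_n,\qquad\bar F_n:=-\frac{d^n}{W_n},\qquad
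E_n:=\frac{\rho\|\bar F_n-F(x^n)\|^2}{2W\kappa^2},\\
r_n:=r(y^n),\qquad s_n:=s(x^n),\qquad D_n:=\dist(x^n,C).
\end{gather*}
The recursion for $d^n$ becomes
\begin{equation}\label{avg}
\bar F_{n+1}=W_{n+1}^{-1}F(x^{n+1})+(1-W_{n+1}^{-1})\bar F_n .
\end{equation}
Hence $\|\bar F_n\|\le G$, the sequence $\{E_n\}$ is bounded, and $y^n=x^n-t_n\bar F_n$ satisfies $\|y^n-x^n\|\le t_nG$.

Three estimates precede the convergence theorems. The first two hold for every $\kappa$-Lipschitz operator $F$, whether or not it is a gradient.

\begin{lemma}\label{fejer}
For all $n$ and all $z\in C$,
\[\|x^{n+1}-z\|^2\le\|y^n-z\|^2-\rho\|x^{n+1}-y^n\|^2-\rho r_n^2 .\]
\end{lemma}
\begin{proof}
Let $w:=y^n+\lambda_n(T_\sigma y^n-y^n)$ and $a:=\|T_\sigma y^n-y^n\|$. Since $\lambda_n(2-\lambda_n)\ge\lambda$, Lemma \ref{sweep}(i) and (\ref{cut}) for $T_m$ give
\[\|x^{n+1}-z\|^2\le\|y^n-z\|^2-\lambda a^2-\|x^{n+1}-w\|^2 .\]
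It remains to note that $\|x^{n+1}-y^n\|^2+r_n^2\le2\|x^{n+1}-w\|^2+9a^2$.
\end{proof}

The next lemma shows that this decrease absorbs the error caused by the conjugate gradient direction.

\begin{lemma}\label{basic}
For all $n$ and all $z\in C$,
\begin{align*}
\|x^{n+1}-z\|^2+E_{n+1}\le{}&(1+\Gamma\kappa^2t_n^2)\|x^n-z\|^2+\Big(1-\frac1{2W}\Big)E_n\\
&-2t_n\ip{F(x^n)}{x^n-z}+2t_n^2G^2-\rho r_n^2 .
\end{align*}
\end{lemma}
\begin{proof}
Put $e_n:=\|\bar F_n-F(x^n)\|$. By (\ref{avg}), $e_{n+1}\le(1-W^{-1})e_n+\kappa\|x^{n+1}-x^n\|$. Convexity of the square gives $e_{n+1}^2\le(1-W^{-1})e_n^2+W\kappa^2\|x^{n+1}-x^n\|^2$, that is,
\begin{equation}\label{E}
E_{n+1}\le(1-W^{-1})E_n+\tfrac\rho2\|x^{n+1}-x^n\|^2 .
\end{equation}
The last term is at most $\rho\|x^{n+1}-y^n\|^2+t_n^2G^2$. Furthermore,
\[\|y^n-z\|^2\le\|x^n-z\|^2-2t_n\ip{F(x^n)}{x^n-z}+2t_ne_n\|x^n-z\|+t_n^2G^2,\]
and $2t_ne_n\|x^n-z\|\le E_n/(2W)+\Gamma\kappa^2t_n^2\|x^n-z\|^2$. Adding these inequalities to Lemma \ref{fejer} proves the claim.
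\end{proof}

\begin{lemma}\label{descent}
Let $V_n:=\Phi(x^n)+\kappa E_n$. If $\Gamma\kappa t_n\le\frac12$, then
\[V_{n+1}\le V_n-\frac{\kappa^2}2t_ns_n^2-\frac{\kappa}{2W}E_n+\kappa\Big[t_n\big(2GD_n+3\kappa D_n^2+2G^2t_n\big)-\rho r_n^2\Big].\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{basic} with $z=\hat x^n$, multiply by $\kappa$ and add $f(\hat x^n)$. Then use (\ref{angle}) and $\Phi(x^{n+1})\le f(\hat x^n)+\kappa\|x^{n+1}-\hat x^n\|^2$.
\end{proof}

Lemma \ref{descent} is useful once $D_n\to0$, whereas the DC principle only controls weak limits. We close this gap by comparing the iterates with a feasible and relatively compact sequence. That sequence is a discretization of Antipin's gradient projection flow \cite{A94}, and it is used only in the proof.

\begin{theorem}\label{compact}
Let $F=A+B$ be any $\kappa$-Lipschitz operator, where $A$ is $\eta$-strongly monotone and Lipschitz continuous and $B$ is compact. Suppose that $\beta_n\to0$, that $\sum\beta_n=\infty$, that every $T_i$ satisfies the DC principle, and that $\{x^n\}$ is bounded. Then $\{x^n\}$ is relatively compact in norm, and
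\[D_n\to0,\qquad\|x^{n+1}-x^n\|\to0,\qquad E_n\to0.\]
\end{theorem}
\begin{proof}
Fix $o\in C$. Let $\kappa_A$ be a Lipschitz constant of $A$ and take $h\in(0,\eta/\kappa_A^2]$. Then $Id-hA$ is $q$-Lipschitz with $q:=1-h\eta/2$. Choose $n_0$ such that $t_n\le h$ for $n\ge n_0$. Starting from $z^{n_0}:=o$, define
\[w^n:=z^n-h(Az^n+Bx^n),\qquad p^n:=\proj_Cw^n,\qquad z^{n+1}:=z^n+\frac{t_n}h(p^n-z^n).\]
All $z^n$ lie in $C$. The vector $\nu^n:=(w^n-p^n)/h$ belongs to $N_C(p^n)$, and
\begin{equation}\label{zrec}
z^{n+1}=z^n-t_n(Az^n+Bx^n+\nu^n).
\end{equation}

\textbf{Step 1: the comparison sequence is relatively compact.} We have
\[\|p^n-o\|\le\|w^n-o\|\le q\|z^n-o\|+h\|Ao+Bx^n\|.\]
By induction, $\|z^n-o\|\le\frac2\eta\sup_k\|Ao+Bx^k\|$. Hence $\|Az^n+Bx^n\|\le M$ for a constant $M$ independent of $h$. Since $z^n\in C$, it follows that $\|\nu^n\|\le M$ and $\|p^n-z^n\|\le hM$.

The set $Y:=\{Bx^n:n\ge1\}$ is relatively compact, and $Z:=\{z^n:n\ge n_0\}$ satisfies
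\[Z\subset\conv\big(\{o\}\cup\proj_C((Id-hA)Z-hY)\big).\]
By Fact \ref{kur}, the measure of noncompactness of $Z$ is at most $q$ times itself. Thus $Z$ is relatively compact. So is $\{\nu^n\}$, because $\nu^n$ is a continuous function of $(z^n,Bx^n)$.

\textbf{Step 2: the iterates follow it.} Put $a_n:=\|x^n-z^n\|^2+E_n$. Apply Lemma \ref{basic} with $z=z^{n+1}$, and use (\ref{zrec}) and $\|z^{n+1}-z^n\|\le t_nM$. This gives
\[a_{n+1}\le a_n-\frac{E_n}{2W}-2t_n\ip{Ax^n-Az^n}{x^n-z^n}+2t_n\ip{\nu^n}{x^n-z^n}-\rho r_n^2+O(t_n^2).\]
Moreover, $\ip{\nu^n}{x^n-z^n}\le\ip{\nu^n}{y^n-p^n}+t_nGM+hM^2$. For large $n$ we therefore have
\[a_{n+1}\le(1-2\eta t_n)a_n+t_n\big(\zeta_n+2hM^2+O(t_n)\big),\qquad\zeta_n:=2\ip{\nu^n}{y^n-p^n}-\frac{\rho r_n^2}{t_n}.\]

We claim that $\limsup\zeta_n\le0$. Otherwise $\zeta_n$ is bounded below by a positive number along a subsequence. Along it, $r_n^2=O(t_n)\to0$, and we may assume that $y^n\rightharpoonup y$ and that $\nu^n$ converges in norm. Lemma \ref{sweep}(ii) gives $y\in C$. Since $\nu^n\in N_C(p^n)$, we get $\zeta_n\le2\ip{\nu^n}{y^n-y}\to0$, a contradiction. Fact \ref{xu} now yields
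\begin{equation}\label{shadow}
\limsup_{n\to\infty}\|x^n-z^n\|^2\le hM^2/\eta .
\end{equation}

\textbf{Step 3: conclusion.} Since $h$ is arbitrarily small, (\ref{shadow}) shows that $\{x^n\}$ is totally bounded and that $D_n\to0$. Lemma \ref{fejer} with $z=\proj_Cy^n$ gives $\sqrt\rho\,\|x^{n+1}-y^n\|\le D_n+t_nG$. Hence $\|x^{n+1}-x^n\|\to0$, and $E_n\to0$ by (\ref{E}).
\end{proof}

We return to $F=\nabla f$ and prove the convergence theorem.

\begin{theorem}\label{stat}
Let $F=\nabla f$, and assume the hypotheses of Theorem \ref{compact}.
\begin{itemize}
\item[(i)] We have $\sum_{k\le n}\beta_kR(x^k)^2\big/\sum_{k\le n}\beta_k\to0$. In particular, a subsequence of $\{x^n\}$ converges strongly to a solution of Problem \ref{P}.
\item[(ii)] If $f(\Sigma)$ has empty interior, then $f(x^n)$ converges and $\dist(x^n,\Sigma)\to0$.
\item[(iii)] If $\Sigma$ is at most countable, then $\{x^n\}$ converges strongly to a solution.
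\item[(iv)] If $\dim\Hi<\infty$, the hypothesis of (iii) holds for the objective $f-\ip a\cdot$ for almost every $a\in\Hi$. The exceptional set depends only on $f$ and $C$.
\end{itemize}
\end{theorem}
\begin{proof}
The sequence $\{V_n\}$ is bounded. By Theorem \ref{compact} and Lemma \ref{descent}, there are $\epsilon_n\ge0$ with $\epsilon_n\to0$ such that, for large $n$,
\begin{equation}\label{soft}
V_{n+1}\le V_n-t_n\big(\tfrac{\kappa^2}2s_n^2-\epsilon_n\big).
\end{equation}

(i) Sum (\ref{soft}), and use $\mu\beta_n\le t_n\le\mu W\beta_n$, the bound $R\le3s$, and relative compactness.

(ii) We use a level-crossing argument familiar from stochastic approximation; compare \cite{DDKL}. Suppose that $\{V_n\}$ diverges. Choose $v\notin f(\Sigma)$ strictly between its lower and upper limits. Then $V_n\le v<V_{n+1}$ for infinitely many $n$. Along these indices, (\ref{soft}) gives $s_n\to0$ and $V_n\to v$. A cluster point $x$ of the corresponding iterates satisfies $s(x)=0$. Hence $x\in\Sigma$ and $f(x)=\Phi(x)=v$, which is impossible. So $\{V_n\}$ converges.

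Now suppose that some cluster point $x$ has $s(x)>0$. Choose $h>0$ such that $s\ge s(x)/2$ on the ball of radius $2Gh$ about $x$. Since $x\in C$, Lemma \ref{fejer} gives $\|x^{k+1}-x\|\le\|x^k-x\|+t_kG$. Take a large $n$ with $\|x^n-x\|\le Gh$, and let $n'$ be the first index with $\sum_{k=n}^{n'-1}t_k\ge h$. The points $x^n,\ldots,x^{n'-1}$ stay in the ball, so (\ref{soft}) gives $V_{n'}\le V_n-h\kappa^2s(x)^2/16$. As $n$ is arbitrarily large, this contradicts convergence. Thus every cluster point $x$ lies in $\Sigma$ and satisfies $f(x)=\Phi(x)=\lim V_n$.

(iii) A relatively compact sequence with $\|x^{n+1}-x^n\|\to0$ has a connected cluster set. By (ii), this set is at most countable, so it is a singleton.

(iv) Consider Robinson's normal map \cite{R92}, $\mathcal N(w):=F(\proj_Cw)+w-\proj_Cw$. The solution set for $f-\ip a\cdot$ is $\proj_C(\mathcal N^{-1}(a))$. Since $\mathcal N$ is Lipschitz continuous, the area formula \cite{EG} gives, for each ball $X$,
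\[\int\#\big(X\cap\mathcal N^{-1}(a)\big)\,da=\int_X|\det\mathcal N'(w)|\,dw<\infty.\]
Hence $\mathcal N^{-1}(a)$ is at most countable for almost every $a$.
\end{proof}

An error bound gives a rate, and it makes the decomposition of $F$ unnecessary.

\begin{theorem}\label{rate}
Let $F=\nabla f$. Suppose that $\{x^n\}$ is bounded and that $\dist(y^n,C)\le Kr_n^\gamma$ for all $n$, where $K>0$ and $\gamma\in(0,1]$. If $\beta_n=(n+1)^{\gamma/2-1}$, then
\[\min_{n\le k<2n}R(x^k)=O(n^{-\gamma/4}).\]
\end{theorem}
\begin{proof}
We first allow any $\beta_n\to0$. Since $D_n\le t_nG+Kr_n^\gamma$, Young's inequality shows that, for each constant $a>0$,
\begin{equation}\label{young}
at_n(D_n+t_n)-\rho r_n^2\le O\big(t_n^{2/(2-\gamma)}\big).
\end{equation}
As $\{D_n\}$ is bounded, Lemma \ref{descent} gives constants $M_1,M_2>0$ such that, for large $n$,
\begin{equation}\label{holder}
V_{n+1}\le V_n-M_1t_n(s_n^2+E_n)+M_2t_n^{2/(2-\gamma)}.
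\end{equation}
For the stated step sizes the last term is $O(1/n)$. Since $\{V_n\}$ is bounded, $\sum_{n\le k<2n}t_ks_k^2=O(1)$. The sum $\sum_{n\le k<2n}t_k$ has order $n^{\gamma/2}$, which proves the claim.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] If $B=0$ and $\bar u$ is the unique solution of the variational inequality, then $\|z^{n+1}-\bar u\|\le(1-t_n\eta/2)\|z^n-\bar u\|$ in the proof of Theorem \ref{compact}. Hence (\ref{shadow}) gives $x^n\to\bar u$. This recovers the main theorem of \cite{PN}.
\item[(ii)] Theorem \ref{stat} covers $f(x)=\frac\eta2\|x\|^2+\ell(Lx)$, where $L$ is compact and linear and $\ell$ is any loss with a Lipschitz gradient.
\item[(iii)] The decomposition $F=A+B$ cannot simply be omitted. For $f=0$, $m=1$ and $\lambda_n=1$, the method is $x^{n+1}=T_1^2x^n$. By \cite{G91}, this sequence may converge weakly but not strongly for a proximity operator $T_1$.
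\end{itemize}
\end{remark}

\section{Nonconvex Problem with Functional Constraints}

Let $c_1,\ldots,c_{m-1}:\Hi\to\R$ be convex and bounded on bounded sets, and let $C_m$ be closed, convex and bounded. Assume that
\[C=\{x\in C_m:c_i(x)\le0,\ i=1,\ldots,m-1\}\ne\emptyset .\]
As in \cite[Section 4]{PN}, take $x^1\in C_m$ and $T_m:=\proj_{C_m}$. For $i<m$, fix a selection $g_i(x)\in\partial c_i(x)$ and take the \emph{subgradient projection}
\[T_ix:=\begin{cases}x-\dfrac{c_i(x)}{\|g_i(x)\|^2}g_i(x),&\text{if }c_i(x)>0,\\[2mm] x,&\text{otherwise.}\end{cases}\]
These operators are cutters satisfying the DC principle \cite[Section 4.2]{C12}. The iterates lie in $C_m$, so their boundedness is automatic.

The points $y^n$ and $S_iy^n$ remain in a bounded set, on which the $c_i$ and their subgradients have a common Lipschitz constant and bound $L$. Therefore $c_i(S_{i-1}y^n)\le L\|S_iy^n-S_{i-1}y^n\|$, and hence $c_i(y^n)\le L\sqrt m\,r_n$. Also $\dist(y^n,C_m)\le\|Ty^n-y^n\|\le\sqrt m\,r_n$. Thus
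\begin{equation}\label{viol}
v(y^n)=O(r_n),\qquad\text{where }v(y):=\max\{c_1(y),\ldots,c_{m-1}(y),\dist(y,C_m)\}.
\end{equation}

\begin{corollary}
In this setting, Theorem \ref{stat} applies whenever $\beta_n\to0$, $\sum\beta_n=\infty$ and $F$ has the decomposition of Theorem \ref{compact}. If some $\bar z\in C_m$ satisfies $c_i(\bar z)<0$ for all $i<m$, then $\beta_n=(n+1)^{-1/2}$ gives $\min_{k\le n}R(x^k)=O(n^{-1/4})$, even without that decomposition.
\end{corollary}
\begin{proof}
Only the second statement needs proof. Let $c_i(\bar z)\le-a<0$ for all $i<m$. Put $w:=\proj_{C_m}y^n$, so that $v(w)=O(r_n)$ by (\ref{viol}). The point $(aw+v(w)\bar z)/(a+v(w))$ lies in $C$ and is within $O(r_n)$ of $y^n$. Apply Theorem \ref{rate} with $\gamma=1$.
\end{proof}

For semialgebraic data, the whole sequence converges even if Slater's condition fails, multipliers do not exist, and the solutions are not isolated. We use two forms of the \L ojasiewicz inequality.

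\begin{fact}[{\cite[Corollary 2.6.7]{BCR}, \cite{BDL}}]\label{loj}
\begin{itemize}
\item[(i)] If $u,v\ge0$ are continuous semialgebraic functions with the same zeros on a compact semialgebraic set, then $u\le Kv^\gamma$ there for some $K>0$ and $\gamma\in(0,1]$.
\item[(ii)] If $\Phi$ is a semialgebraic $C^1$ function, then near each point $\bar x$ we have $|\Phi(x)-\Phi(\bar x)|^\vartheta\le K\|\nabla\Phi(x)\|$ for some $K>0$ and $\vartheta\in[\frac12,1)$.
\end{itemize}
\end{fact}

\begin{theorem}\label{semi}
In the setting of this section, let $\dim\Hi<\infty$, and let $f$, $c_1,\ldots,c_{m-1}$ and $C_m$ be semialgebraic. If $\beta_n=1/(n+1)$, then $\{x^n\}$ converges to a solution of Problem \ref{P}.
\end{theorem}
\begin{proof}
We apply the gradient inequality over windows of iterations, an idea used for stochastic gradient methods in \cite{T15}. The letter $M$ denotes positive constants that may change between occurrences, and all indices are large.

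\textbf{Step 1: convergence of the values.} By (\ref{viol}) and Fact \ref{loj}(i), $\dist(y^n,C)\le Kr_n^\gamma$ for some $K$ and $\gamma\in(0,1]$. So (\ref{young}) and (\ref{holder}) hold with error terms $O(n^{-1-\theta})$, where $\theta:=\gamma/(2-\gamma)$. Put $b_n:=(s_n^2+E_n)^{1/2}$. By (\ref{holder}), $\{V_n\}$ has a limit $\Phi^*$, and for a suitable $M_3$ the sequence
\[U_n:=V_n-\Phi^*+M_3\sum_{j\ge n}j^{-1-\theta}\]
decreases to $0$ and satisfies $U_n-U_{n+1}\ge M_1t_nb_n^2$.

By Theorem \ref{compact}, $E_n\to0$, so $\Phi=\Phi^*$ on the compact cluster set. The function $\Phi$ is semialgebraic by the Tarski--Seidenberg theorem. Covering the cluster set by finitely many neighbourhoods from Fact \ref{loj}(ii), we obtain $\vartheta\in[\frac12,1)$ with $|\Phi(x^n)-\Phi^*|^\vartheta\le Ms_n$. Consequently, $U_n^\vartheta\le M(b_n+n^{-\theta/2})$.

\textbf{Step 2: a summable sample.} Let $n_k$ minimize $b_n$ over $2^k\le n<2^{k+1}$, and put $a_k:=b_{n_k}$ and $u_k:=U_{2^k}$. The sum of $t_n$ over this window lies in $[\mu/2,\mu W]$. Hence
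\[a_k^2\le M(u_k-u_{k+1}),\qquad u_{k+1}^\vartheta\le M(a_k+2^{-k\theta/2}).\]
Suppose that $a_k>2^{-k\theta/2}$. If $u_{k+1}\le u_k/2$, then $a_k\le M\sqrt{u_k}\le M(\sqrt{u_k}-\sqrt{u_{k+1}})$. Otherwise $0<u_k^\vartheta\le Ma_k$, and concavity gives
\[a_k\le M\frac{u_k-u_{k+1}}{u_k^\vartheta}\le M\big(u_k^{1-\vartheta}-u_{k+1}^{1-\vartheta}\big).\]
Both bounds telescope, so $\sum a_k<\infty$.

\textbf{Step 3: motion between the samples.} Fix $k$ and let $z:=\hat x^{n_k}$. By (\ref{opt}), $F(z)=2\kappa(x^{n_k}-z)-\nu$, where $\nu\in N_C(z)$ is bounded independently of $k$. Since $\ip\nu{x^n-z}\le\|\nu\|D_n$,
\[\ip{F(x^n)}{x^n-z}\ge-MD_n-2\kappa a_k\|x^n-z\|-\kappa\|x^n-z\|^2 .\]
Put $q_n:=\|x^n-z\|^2+E_n$, so that $q_{n_k}=a_k^2$. Lemma \ref{basic} and (\ref{young}) give
\[q_{n+1}\le(1+Mt_n)q_n+Mt_na_k^2+Mn^{-1-\theta}.\]
The sum of $t_n$ over $n_k\le n\le n_{k+1}$ is at most $2\mu W$. Iterating the last inequality, we get $\|x^n-x^{n_k}\|\le M(a_k+2^{-k\theta/2})$ on this range. These bounds are summable in $k$, so $\{x^n\}$ is a Cauchy sequence. Its limit is a solution because $s_{n_k}\le a_k\to0$.
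\end{proof}

\begin{remark}
Theorem \ref{semi} covers every polynomial objective. Indeed, multiply $f$ by a compactly supported semialgebraic $C^2$ function that equals $1$ near $C_m$. This makes the gradient Lipschitz continuous and changes neither the iterates nor the solutions.
\end{remark}

\section{Complexity Result}

We now compare ESCoM-CGD with all possible methods. To include error bounds that are not of H\"older type, such as those in \cite{LL}, we work with a general modulus.

\begin{definition}
A \emph{modulus} is a concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge10r$. The class $\mathcal P(\omega)$ consists of the instances of Problem \ref{P} with $\kappa=1$, $0\in C$ and $f(0)-\inf_Cf\le1$ such that
\[\|F(y)\|\le1\quad\text{and}\quad\dist(y,C)\le\omega(r(y))\qquad\text{for all }y\in\Hi.\]
\end{definition}

Some lower restriction on $\omega$ is necessary. For $m=1$ and $\omega(r)=r$, inequality (\ref{cut}) forces $T_1=\proj_C$. The number $10$ is chosen for convenience.

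A \emph{method} queries points of $\Hi$, each a measurable function of a random seed and of the earlier answers. The answer at $x$ consists of $f(x)$, $F(x)$ and $T_1x,\ldots,T_mx$. For a subgradient projection, we also reveal $c_i(x)$ and $g_i(x)$. A proposed solution counts as a query. One iteration of Algorithm \ref{alg} uses at most $m+2$ queries.

For the rest of this section, fix a modulus $\omega$ and an integer $n\ge1$ such that
\[\delta:=\omega(n^{-1/2})\le1,\qquad\text{and put}\quad K:=\delta\sqrt n\ge10 .\]
Since $\omega$ is concave and nondecreasing,
\begin{equation}\label{mod}
\min\{\delta,Kr\}\le\omega(r)\le\delta+Kr\qquad\text{for all }r\ge0.
\end{equation}

We first construct a hard instance. It combines the sequential discovery of blocks of Carmon et al.\ \cite{CDHS} with the maximum-type function of Nemirovsky and Yudin \cite{NY}. The objective is flat on a block until the cutter has revealed a fixed fraction of its coordinates, one at a time. All constraints share one slack variable, which keeps the error bound good. Each constraint also records how incomplete the earlier blocks are, so that the first nearly empty block always offers a descent direction.

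Let
\[N:=\lceil31/\delta\rceil,\qquad M:=\lceil NK^2/20\rceil,\qquad h:=N^{-1/2},\qquad\Lambda:=(2+M/N)^{1/2}.\]
Write $x=(\tau,q_1,\ldots,q_{NM})\in\R^{1+NM}$, with $\tau$ as coordinate number $0$. Identify the index $l=(i-1)M+j$ with the pair $(i,j)$, where $1\le i\le N$ and $1\le j\le M$. Define $C^1$ functions $\chi,\psi:\R\to\R$ by $\chi(0)=\psi(0)=0$ and
\[\chi'(u):=\min\{1,(2-u)_+\},\qquad\psi'(u):=\min\{2,16(u-\tfrac18)_+\}.\]
Thus $\chi(u)=u$ for $u\le1$, and $\chi\le\frac32$. Also $\psi=0$ on $(-\infty,\frac18]$, and $\psi'=2$ on $[\frac14,\infty)$. Put
\[\xi_{ij}=\xi_l:=\frac{\sqrt M}hq_l,\qquad\bar\xi_i:=\frac1M\sum_{j=1}^M\xi_{ij},\qquad\tilde\xi_i:=\frac1M\sum_{j=1}^M\chi(\xi_{ij}).\]
Both $\bar\xi_i$ and $\tilde\xi_i$ are $(1/h)$-Lipschitz functions of the $i$th block of $q$. Let $Q$ be the box given by $0\le\tau\le h^2$ and $0\le\xi_l\le1$ for all $l$. Define
\begin{align*}
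f(x)&:=-\frac1{18}\Big(\tau+h^2\sum_{i=1}^N\psi(\tilde\xi_i)\Big),\\
a_{ij}(x)&:=\tau-h^2\Big(\xi_{ij}+\sum_{i'<i}(1-\bar\xi_{i'})\Big),\\
c(x)&:=\max\Big\{2\Lambda\dist(x,Q),\ \max_la_l(x)\Big\}.
\end{align*}
The function $c$ is convex and nonnegative, and $C:=\{c\le0\}$ is a polytope. We select a subgradient $g(x)$ as follows. If $c(x)=0$, take $0$. If $c(x)=2\Lambda\dist(x,Q)>0$, take the gradient of $2\Lambda\dist(\cdot,Q)$. Otherwise take $\nabla a_l$ for the least maximizing $l$. Let $m=1$, and let $T_1$ be the corresponding subgradient projection.

Call $x$ \emph{$k$-fresh} if $0<\xi_{k+1}<\xi_{k+2}<\cdots<\xi_{NM}<\frac1{16}$. Call an integer $k$ \emph{admissible} if $k=(i-1)M+j$ with $1\le i\le N$ and $0\le j\le M/24$.

\begin{lemma}\label{hard}
The instance has the following properties.
\begin{itemize}
\item[(i)] The gradient $\nabla f$ is $1$-Lipschitz, $\|\nabla f\|\le1$, and $-1\le f\le0$ on $C$.
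\item[(ii)] We have $\dist(x,C)\le\omega(\|T_1x-x\|)$ for all $x$.
\item[(iii)] If $\bar\xi_N(x)\le\frac1{16}$, then $R(x)\ge h/108$.
\item[(iv)] For each admissible $k$, there is a Borel map $\mathcal O_k$ that agrees with $(f,\nabla f,c,g)$ at every $k$-fresh point. It depends only on the coordinates $0,\ldots,k+1$, and its vector values are supported on these coordinates.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The gradient of $h^2\psi(\tilde\xi_i)$ in block $i$ is $h\psi'(\tilde\xi_i)w_i$, where $w_i:=M^{-1/2}(\chi'(\xi_{ij}))_j$. The vector $w_i$ has norm at most $1$ and is $(1/h)$-Lipschitz. So this gradient has norm at most $2h$ and is $(16+2)$-Lipschitz. The blocks are orthogonal and $Nh^2=1$. Hence $\nabla f$ is $1$-Lipschitz and $\|\nabla f\|\le\sqrt5/18$. On $Q$ we have $0\le\psi(\tilde\xi_i)\le2$, so $-3/18\le f\le0$.

(ii) We have $\|\nabla a_{ij}\|^2=1+h^2M+(i-1)h^2\le\Lambda^2$. Let $x\notin C$ and $r:=\|T_1x-x\|$. Since $\|g(x)\|\le2\Lambda$,
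\[r\ge\frac{c(x)}{2\Lambda}\ge\dist(x,Q).\]
Put $w:=\proj_Qx$ and $a:=\max\{0,\max_la_l(w)\}$. Then $a\le\tau(w)\le h^2$, and $a\le c(x)+\Lambda\dist(x,Q)\le3\Lambda r$. Lowering the coordinate $\tau$ of $w$ by $a$ produces a point of $C$. Therefore
\[\dist(x,C)\le r+\min\{h^2,3\Lambda r\}.\]
Here $h^2\le\delta/31$ and $\Lambda^2\le3+K^2/20\le0.08K^2$. By (\ref{mod}), the right side is at most $0.1\,\omega(r)+0.9\min\{\delta,Kr\}\le\omega(r)$.

(iii) Suppose that $R(x)<h/108$, and put $p:=\proj_C(x-\nabla f(x))$. The projection inequality and (i) give
\begin{equation}\label{slope}
\ip{\nabla f(p)}{p-z}\le2R(x)\|p-z\|\qquad\text{for all }z\in C.
\end{equation}
In the rest of this part, $\tau$ and $\xi$ denote the coordinates of $p$. We have $\bar\xi_N\le\frac1{16}+\frac1{108}<\frac14$. Let $I$ be the first block with $\bar\xi_I<\frac14$, and put $\Delta:=\sum_{i<I}(1-\bar\xi_i)\ge0$. Averaging the inequalities $a_{Ij}(p)\le0$ over $j$ gives $\tau\le h^2(\Delta+\frac14)$.

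Obtain $z$ from $p$ by replacing $\tau$ with $h^2/2$, each $\xi_{ij}$ for $i<I$ with $1$, and each $\xi_{Ij}$ with $\frac12$. At $z$, the expression in parentheses in $a_{ij}$ equals $1$ for $i<I$, equals $\frac12$ for $i=I$, and is at least $\frac12$ for $i>I$. Hence $z\in C$.

On $Q$, the functions $\tilde\xi_i$ and $\bar\xi_i$ have the same values and gradients. Also $\psi'(\bar\xi_i)=2$ for $i<I$. It follows that
\[18\ip{\nabla f(p)}{p-z}=\frac{h^2}2-\tau+2h^2\Delta+h^2\psi'(\bar\xi_I)\Big(\frac12-\bar\xi_I\Big)\ge h^2\Big(\Delta+\frac14\Big).\]
Since $(1-u)^2\le1-u$ on $[0,1]$,
\[\|p-z\|^2\le\frac{h^4}4+h^2\Delta+\frac{h^2}4\le2h^2\Big(\Delta+\frac14\Big).\]
Now (\ref{slope}) gives $36R(x)\ge h\sqrt{(\Delta+1/4)/2}>h/3$, a contradiction.

(iv) Write $k=(i-1)M+j$ with $0\le j\le M/24$. Define $\mathcal O_k$ by the formulas for $(f,\nabla f,c,g)$ after three deletions. Delete the summands $i,\ldots,N$ from $f$, the bounds on coordinates beyond $k$ from $Q$, and the functions $a_l$ with $l>k+1$ from $c$. Since $a_l$ involves only the coordinates $0,\ldots,l$, the map has the required dependence and support.

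Let $x$ be $k$-fresh. For $i'\ge i$ we have $\tilde\xi_{i'}\le\frac1{24}\cdot\frac32+\frac1{16}=\frac18$. So the deleted summands and their gradients vanish. The deleted bounds hold at $x$, so $x-\proj_Qx$ is unchanged. It remains to show that $a_l(x)<c(x)$ for $l>k+1$.

\textbf{Case 1.} Suppose that $\bar\xi_i(x)\le1$. Then $1-\bar\xi_{i'}\ge0$ for all $i'\ge i$. The index $k+1$ lies in block $i$, and $\xi_l>\xi_{k+1}$. Hence $a_l(x)<a_{k+1}(x)\le c(x)$.

\textbf{Case 2.} Suppose that $\bar\xi_i(x)>1$. Since $\bar\xi_i(\proj_Qx)\le\frac1{24}+\frac1{16}<\frac18$, we have $\dist(x,Q)>7h/8$. As $\Lambda\ge\sqrt2$ and $h\le1$,
\[a_l(x)\le h^2+\Lambda\dist(x,Q)<2\Lambda\dist(x,Q)\le c(x).\qedhere\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\omega$ be a modulus, and let $\delta=\omega(n^{-1/2})\le1$.
\begin{itemize}
\item[(i)] Run Algorithm \ref{alg} from $x^1=0$, with $\lambda_k$ and $\varphi_k$ as in (\ref{stand}) and with $\mu\beta_k=\lambda/(108W^3n\delta)$. For every $\Hi$, every $m$ and every instance in $\mathcal P(\omega)$,
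\[\min_{k\le n}R(x^k)\le51\sqrt{W^3/\lambda}\ \sqrt{\omega(n^{-1/2})}.\]
\item[(ii)] Let $\Hi=\ell_2$. For every method there is an instance in $\mathcal P(\omega)$, given by a single subgradient projection, such that with probability at least $0.99$ all of the first $n$ queries $x$ satisfy
\[R(x)\ge\tfrac1{620}\sqrt{\omega(n^{-1/2})}.\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Here $\kappa=G=1$. Since $n\delta=K^2/\delta$,
\[\frac{\rho}{12W^3n\delta}\le t_k\le\frac{\rho\delta}{12W^2K^2}.\]
In particular, $\Gamma t_k\le\frac12$, $t_k\le\delta$ and $t_kK^2\le\rho\delta/12$. By (\ref{mod}), $D_k\le t_k+\omega(r_k)\le2\delta+Kr_k$. Using $2t_kKr_k\le\frac\rho2r_k^2+2t_k^2K^2/\rho$, we obtain
\[t_k(2D_k+3D_k^2+2t_k)\le30t_k\delta+2t_kKr_k+6t_kK^2r_k^2\le31t_k\delta+\rho r_k^2 .\]
Lemma \ref{descent} gives $V_{k+1}\le V_k-\frac12t_ks_k^2+31t_k\delta$. Since $V_1\le f(0)$ and $V_{n+1}\ge\inf_Cf$, summation yields
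\begin{equation}\label{mean}
\frac{\sum_{k\le n}t_kR(x^k)^2}{\sum_{k\le n}t_k}\le9\Big(\frac{24W^3}\rho+62\Big)\delta\le51^2\,\frac{W^3}\lambda\,\delta .
\end{equation}

(ii) Let $x^\circ\in\R^{1+NM}$ be given by $\tau=0$ and $\xi_l=l/(17NM)$. This point lies in $C$ and is $0$-fresh. Choose $\zeta>0$ such that it stays $0$-fresh when each coordinate is changed by less than $\zeta$. For orthonormal vectors $v_0,\ldots,v_{NM}\in\ell_2$, put
\[Jx:=x^\circ+(\ip{v_l}x)_{l=0}^{NM}.\]
Consider the objective $f\circ J$ and the subgradient projection of $c\circ J$ induced by $g$. The feasible set is the product of a copy of $C$ with a subspace. Thus the distance to it, the sweep residual and $R$ at $x$ equal their values at $Jx$ in the original instance. By Lemma \ref{hard}(i) and (ii), the new instance belongs to $\mathcal P(\omega)$.

The number of admissible integers smaller than $(N-1)M$ is at least
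\[\frac{(N-1)M}{24}\ge\frac{N^2K^2}{960}\ge\frac{K^2}{\delta^2}=n .\]
Let $0=k_1<\cdots<k_n$ be the first $n$ of them, and put $k_{n+1}:=NM$.

We choose the vectors $v_l$ in stages, while simulating the method with its $j$th query answered by $\mathcal O_{k_j}$ through $J$. Start with any unit vector $v_0$. At stage $j\in\{1,\ldots,n\}$, the vectors $v_0,\ldots,v_{k_j}$ are already fixed. By Lemma \ref{hard}(iv), they determine the first $j-1$ simulated answers. Hence they determine the simulated queries $X^1,\ldots,X^j$ as functions of the seed.

Take an orthonormal sequence orthogonal to the fixed vectors. Its inner products with $X^1,\ldots,X^j$ tend to zero for every seed, and therefore in probability. From this sequence we can select $v_l$, for $k_j<l\le k_{j+1}$, such that
\[\mathbb P\Big(\max_{j'\le j}|\ip{v_l}{X^{j'}}|\ge\zeta\Big)\le\frac1{100NM}.\]
The selected vectors do not depend on the seed.

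After stage $n$, a union bound shows that, with probability at least $0.99$, we have $|\ip{v_l}{X^j}|<\zeta$ for all $j\le n$ and all $l>k_j$. On this event, each $JX^j$ is $k_j$-fresh. By Lemma \ref{hard}(iv) and induction on $j$, the simulated answers are the true ones and $X^1,\ldots,X^n$ are the true queries. Since $k_j<(N-1)M$, we have $\bar\xi_N(JX^j)<\frac1{16}$. Lemma \ref{hard}(iii) and $N\le32/\delta$ give
\[R(X^j)\ge\frac h{108}\ge\frac{\sqrt\delta}{108\sqrt{32}}\ge\frac{\sqrt\delta}{620}.\qedhere\]
\end{proof}

\begin{corollary}
Fix $m$. The worst-case number of queries needed to generate a point with $R(x)\le\varepsilon$ in $\ell_2$ is, as $\varepsilon\to0$,
\begin{itemize}
\item[(i)] $\Theta(K^2\varepsilon^{-4})$ for $\omega(r)=Kr$ with $K\ge10$;
\item[(ii)] $\Theta(\varepsilon^{-4/\gamma})$ for $\omega(r)=10(r+r^\gamma)$ with $0<\gamma\le1$.
\end{itemize}
ESCoM-CGD attains both orders.
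\end{corollary}
\begin{proof}
Solve the bounds of Theorem \ref{main} for $n$. For $m>1$, append identity operators to the hard instance.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] The residual $R$ involves $\proj_C$, so the best iterate cannot in general be identified. By (\ref{mean}), an iterate drawn with probability proportional to $t_k$ satisfies the same bound in mean square.
\item[(ii)] Theorem \ref{rate} shows that the exponent $\gamma/4$ is also attained by the diminishing step sizes proposed in \cite{PN}, with no horizon fixed in advance.
\item[(iii)] Theorem \ref{main}(ii) shows that no other search direction, extrapolation rule or use of stored cuts improves the worst-case order for cutters. It does not exclude faster methods for smaller classes, such as metric projections.
\end{itemize}
\end{remark}

\section{Conclusion}

ESCoM-CGD does not need convexity. It finds stationary points of smooth functions over common fixed points of cutters without a constraint qualification, and its whole sequence converges for generic and for semialgebraic problems in finite dimensions. Under an error bound with modulus $\omega$, its rate $\sqrt{\omega(n^{-1/2})}$ is the best dimension-free rate of any method. We have not determined the optimal rate for firmly nonexpansive constraint operators, nor whether the hypothesis on $f(\Sigma)$ in Theorem \ref{stat}(ii) can be removed for them.

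\end{document}
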